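# RIT: A Randomly Idle Tracking Algorithm for Distributed Optimization with Discontinuous Gradients

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies distributed finite-sum problems whose instantaneous functions satisfy only a quadratic upper bound. Their gradients may jump, as in $K$-means clustering. Such jumps do not harm centralized gradient descent, but we prove that they defeat DIGing, EXTRA, exact diffusion and a general class of linear methods. On any undirected network and however small the step-size, each of these methods is either exactly centralized or oscillates forever on an open set of 2-means instances. We then show that independent coin flips remove the obstruction. The proposed randomly idle tracking (RIT) algorithm uses a constant step-size and finds an $\varepsilon$-stationary point in $O(\varepsilon^{-2})$ iterations over time-varying directed networks, without continuity or boundedness of the gradients. On every $K$-means instance it converges almost surely, at a linear rate, to a fixed point of Lloyd's algorithm. A lower bound for all randomized algorithms shows that the batch version of RIT has optimal worst-case complexity.

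## I. Introduction

Clustering, localization and learning tasks in networks require many agents to minimize a sum of privately held functions. Exact methods such as DIGing [2], EXTRA [3] and exact diffusion [4], [5] do so with a constant step-size by accumulating differences of successive local gradients. Li et al. [1] combined DIGing with the SAGA estimator [6] and proved that the resulting S-DIGing algorithm converges linearly on smooth strongly convex problems. Sharper rates have since been obtained for that class [7], [8], and smooth nonconvex problems are also well understood [9]–[12]. All these analyses bound the gradient differences by Lipschitz continuity.

The last experiment of [1] lies outside this theory. It applies DIGing and S-DIGing to $K$-means clustering, whose gradient jumps whenever a data point changes cluster, and both methods appear to converge. For centralized gradient descent this would be no surprise, because its analysis uses only a quadratic upper bound on the objective, which $K$-means satisfies. The experiment thus raises a basic question: is this one-sided bound also enough for exact distributed optimization?

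Existing approaches avoid the question. Distributed $K$-means methods either compute exact network averages between assignment steps [13] or replace consensus by a penalty [14], [15]. For general Lipschitz functions, $O(\delta^{-1}\varepsilon^{-3})$ iterations suffice for Goldstein $(\delta,\varepsilon)$-stationarity, with parameters tuned to the accuracy [16]. Differences of convex functions can be smoothed when proximal maps are available [17]. To our knowledge, no method based on inexact local averaging was known to retain the constant step-size, exactness and $O(\varepsilon^{-2})$ rate of gradient descent under the one-sided bound alone.

The difficulty is that large gradient jumps at different agents can cancel in the network average. They then create disagreement without producing descent. If the agents skip their updates independently at random, the jumps cannot cancel in mean square, and the resulting descent pays for the disagreement. The main contributions are as follows.

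1. We propose the RIT algorithm and prove an $O(\varepsilon^{-2})$ bound under the one-sided condition, over time-varying directed networks (Theorem 1).
2. For minima of convex quadratics, including $K$-means, we prove almost sure linear convergence from every starting point, with no nondegeneracy assumption (Theorem 2).
3. We prove that linear time-invariant methods, including DIGing and RIT without its coins, fail on an open set of 2-means instances (Theorem 3).
4. We prove a matching lower bound (Theorem 4 and Corollary 1). In particular, variance reduction gives no worst-case saving on this class.

RIT uses the surrogate table of MISO and Finito [18], [19], dynamic average consensus [20] and push-sum [21]. The extra descent gained by moving a single data point underlies Hartigan's clustering method [22]. Random inactivity has been studied for smooth problems as a way of saving resources [23]. What is new here is its use as a substitute for Lipschitz continuity.

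Section II defines the problem and Section III develops the algorithm. Section IV proves convergence, Section V constructs the worst-case examples, and Section VI concludes.

*Notations:* The symbol $\|\cdot\|$ denotes the Euclidean or spectral norm, $\mathbf 1$ is the all-ones vector in $\mathbb R^m$, $J=\mathbf 1\mathbf 1^{\rm T}/m$, and $(t)_+=\max\{t,0\}$. For a stacked vector $x=(x^1,\dots,x^m)$ we write $\bar x=\frac1m\sum_ix^i$. Matrices of order $m$ act blockwise on stacked vectors.

## II. Problem Definition

### A. Problem Formulation

A network of $m\ge2$ agents seeks to solve

$$\min_{x\in\mathbb R^n}F(x)=\frac1m\sum_{i=1}^mf_i(x),\qquad f_i=\frac1{q_i}\sum_{h=1}^{q_i}f_i^h, \tag{1}$$

where only agent $i$ can evaluate the instantaneous functions $f_i^h$. Let $q_{\max}=\max_iq_i$ and $N=\sum_iq_i$.

Communication is described by a deterministic sequence of nonnegative column-stochastic matrices $W_k$. Agent $l$ can send to agent $i$ at instant $k$ if $[W_k]_{il}>0$. Put $\omega_0=\mathbf 1$ and $\omega_{k+1}=W_k\omega_k$, so that $\sum_i\omega_k^i=m$.

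**Assumption 1.** All $\omega_k^i$ are positive, and there are $C_0\ge1$ and $\sigma\in(0,1)$ such that the matrices

$$\Gamma_{j,k}=\operatorname{diag}(\omega_j)^{-1}W_{j-1}\cdots W_k-J$$

satisfy $\|\Gamma_{j,k}\|\le C_0\sigma^{j-k}$ for all $j\ge k\ge0$. An empty product is the identity.

This holds with $C_0=1$ if the $W_k$ are doubly stochastic and $\|W_k-J\|\le\sigma$. It also holds for the usual push-sum weights on uniformly strongly connected sequences of directed graphs [21].

**Assumption 2.** We have $F^*=\inf F>-\infty$. For each $f_i^h$ and each $x$, the oracle returns a vector $\nabla f_i^h(x)$ such that

$$f_i^h(y)\le f_i^h(x)+\langle\nabla f_i^h(x),y-x\rangle+\frac L2\|y-x\|^2\quad\text{for all }y. \tag{2}$$

Equivalently, $\frac L2\|\cdot\|^2-f_i^h$ is convex and has the subgradient $Lx-\nabla f_i^h(x)$ at $x$. The map $\nabla f_i^h$ need not be continuous. We write $\nabla f_i$ for its average over $h$. A point $x$ is *critical* if $Lx$ is a subgradient of $\frac L2\|\cdot\|^2-F$ at $x$. This is Clarke criticality of $F$.

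As in [10], progress is measured at the agents' own estimates:

$$\bar g(x)=\frac1m\sum_i\nabla f_i(x^i),\qquad \mathcal R(x)=\|\bar g(x)\|^2+L^2\max_i\|x^i-\bar x\|^2 .$$

A stacked vector is *$\varepsilon$-stationary* if $\mathcal R(x)\le\varepsilon^2$. All agents start from a common point $x^{\rm in}$. Let $\Delta\ge F(x^{\rm in})-F^*$ and

$$\varsigma^2=\frac1m\sum_i\|\nabla f_i(x^{\rm in})-\bar g(x^{\rm in},\dots,x^{\rm in})\|^2.$$

### B. Problems of Interest

*1) $K$-Means Clustering:* Here $x=(c_1,\dots,c_K)$ and $f_i^h(x)=\min_l\|c_l-p_{i,h}\|^2$. The gradient of a minimizing piece satisfies (2) with $L=2$. Mixed linear regression, truncated least squares and real phase retrieval from amplitudes also have losses that are minima of convex quadratics.

*2) Source Localization:* A range measurement places a source on a circle, which [1] replaces by a disk. The squared distance to any nonempty closed set satisfies (2) with $L=2$, so the circles can be kept.

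More generally, (2) holds for any function with $L$-Lipschitz gradient minus any finite convex function.

## III. Algorithm Development

### A. Review of Tracking Algorithms

Let $g_k$ stack the vectors $\nabla f_i(x_k^i)$. For a fixed doubly stochastic $W$, DIGing is

$$x_{k+1}=Wx_k-\alpha y_k,\qquad y_{k+1}=Wy_k+g_{k+1}-g_k,\qquad y_0=g_0 .$$

Exact diffusion can be written as

$$u_{k+1}=x_k-\alpha g_k,\qquad x_{k+1}=W(x_k+u_{k+1}-u_k),\qquad u_0=x_0. \tag{3}$$

Thus $x_k$ tracks the average of the local gradient steps. RIT is (3) with the entries of $u_k$ refreshed at random.

### B. Random Idling

At instant $k$, agent $i$ draws a set $B_k^i\subseteq\{1,\dots,q_i\}$, independently of the other agents and of the past. For deterministic numbers $0\le\nu_k\le p_k\le\frac12$ with $p_0=0$, we require

$$\Pr(B_k^i\ne\emptyset)\le p_k,\qquad \Pr(h\in B_k^i)=\nu_k\quad\text{for all }i,h.$$

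An instant is *active* if $p_k>0$. For $k=0$ and for every active $k$, we also require

$$\sum_{j>k}p_j\|\Gamma_{j,k}\|^2\le\frac1{100m^2}. \tag{4}$$

Summing a geometric series shows that both of the following schedules satisfy (4).

*Schedule S (single sample).* Let $p=(1-\sigma^2)/(100C_0^2m^2)$. At each $k\ge1$, agent $i$ picks one uniformly random index with probability $pq_i/q_{\max}$ and is otherwise idle. Here $p_k=p$ and $\nu_k=p/q_{\max}$.

*Schedule B (batch).* Let $\tau=\lceil\log(10C_0m)/(1-\sigma)\rceil$. At $k=\tau,2\tau,\dots$, each agent tosses a fair coin and selects all of its indices or none. Here $p_k=\nu_k=\frac12$ at these instants, and $p_k=0$ otherwise.

Neither schedule depends on the target accuracy or on the size of the gradient jumps.

### C. Randomly Idle Tracking Algorithm

**Algorithm 1: RIT**

1. **Initialization:** Choose $0<\alpha\le1/L$. Agent $i$ sets $u_0^{i,h}=x^{\rm in}-\alpha\nabla f_i^h(x^{\rm in})$, $s_0^i=\frac1{q_i}\sum_hu_0^{i,h}$ and $\omega_0^i=1$.
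2. **For** $k=0,1,\dots$, each agent $i$ performs Steps 3–5.
3. Set $x_k^i=s_k^i/\omega_k^i$ and draw $B_k^i$.
4. Set $u_{k+1}^{i,h}=x_k^i-\alpha\nabla f_i^h(x_k^i)$ for $h\in B_k^i$ and keep the other entries. Let $d_k^i=\frac1{q_i}\sum_{h\in B_k^i}(u_{k+1}^{i,h}-u_k^{i,h})$.
5. Update $s_{k+1}^i=\sum_l[W_k]_{il}(s_k^l+d_k^l)$ and $\omega_{k+1}^i=\sum_l[W_k]_{il}\omega_k^l$.

Each message contains one vector and one scalar. Function values are never used. Under Schedule B, an agent needs to store only the average of its table.

### D. Majorization Interpretation of RIT

Let $z$ be the point at which the entry $u_k^{i,h}$ was computed, and define

$$M_k^{i,h}(x)=f_i^h(z)+\langle\nabla f_i^h(z),x-z\rangle+\frac1{2\alpha}\|x-z\|^2,\qquad M_k=\sum_{i,h}\frac{M_k^{i,h}}{mq_i}.$$

By (2), $M_k^{i,h}\ge f_i^h$. Its gradient is $(x-u_k^{i,h})/\alpha$. Column stochasticity gives $\bar s_{k+1}=\bar s_k+\bar d_k$, and hence $\bar s_k=\sum_{i,h}u_k^{i,h}/(mq_i)$. Therefore

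$$M_k(x)=\Psi_k+\frac1{2\alpha}\|x-\bar s_k\|^2,\qquad\Psi_k:=\min M_k\ge F^*. \tag{5}$$

The agents thus track the minimizer of a global majorant of $F$. Their tracking errors and majorization gaps are

$$e_k^i=x_k^i-\bar s_k,\qquad\gamma_k^{i,h}=M_k^{i,h}(x_k^i)-f_i^h(x_k^i)\ge0,\qquad\gamma_k=\sum_{i,h}\frac{\gamma_k^{i,h}}{mq_i}.$$

## IV. Convergence Analysis

Throughout this section, Assumptions 1 and 2 and the conditions of Section III-B hold. Let $\mathbb E_k$ denote expectation given the draws before instant $k$. Each iterate takes finitely many values, so all expectations exist. Define $a_k,b_k\ge0$ by

$$a_k^2=p_k\|e_k\|^2,\qquad b_k^2=\frac1{m^2}\mathbb E_k\|d_k\|^2 .$$

The first lemma shows that the agents' updates cannot cancel.

**Lemma 1.** We have $\|\mathbb E_kd_k\|\le\sqrt{p_k}\,mb_k$ and

$$\mathbb E_k\|\bar d_k\|^2\ge\nu_k^2\|\bar e_k-\alpha\bar g(x_k)\|^2+\tfrac12b_k^2 .$$

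*Proof.* The vector $d_k^i$ vanishes outside an event of probability at most $p_k$. By Cauchy–Schwarz, $\|\mathbb E_kd_k^i\|^2\le p_k\mathbb E_k\|d_k^i\|^2$, which gives the first claim. Independence across agents yields

$$\mathbb E_k\|\bar d_k\|^2=\|\mathbb E_k\bar d_k\|^2+\frac1{m^2}\sum_i\left(\mathbb E_k\|d_k^i\|^2-\|\mathbb E_kd_k^i\|^2\right)\ge\|\mathbb E_k\bar d_k\|^2+(1-p_k)b_k^2 .$$

Finally, $p_k\le\frac12$ and $\mathbb E_k\bar d_k=\nu_k(\bar x_k-\alpha\bar g(x_k)-\bar s_k)$. ∎

**Lemma 2.** For all $k\ge0$,

$$\mathbb E_k\Psi_{k+1}\le\Psi_k-\nu_k\gamma_k-\frac{\alpha\nu_k^2}4\|\bar g(x_k)\|^2+\frac1\alpha\left(\frac{a_k^2}4+a_kb_k-\frac{b_k^2}4\right).$$

*Proof.* For $h\in B_k^i$, the function $M_{k+1}^{i,h}-M_k^{i,h}$ is affine. Its value at $x_k^i$ is $-\gamma_k^{i,h}$, and its gradient is $-(u_{k+1}^{i,h}-u_k^{i,h})/\alpha$. Evaluate it at $\bar s_k$ and sum. Since (5) gives $\Psi_{k+1}=M_{k+1}(\bar s_k)-\|\bar d_k\|^2/(2\alpha)$, we obtain

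$$\mathbb E_k\Psi_{k+1}=\Psi_k-\nu_k\gamma_k+\frac1{\alpha m}\langle\mathbb E_kd_k,e_k\rangle-\frac1{2\alpha}\mathbb E_k\|\bar d_k\|^2 .$$

Now apply Lemma 1, together with

$$\|\bar e_k-\alpha\bar g(x_k)\|^2\ge\tfrac{\alpha^2}2\|\bar g(x_k)\|^2-\|\bar e_k\|^2,\qquad \nu_k^2\|\bar e_k\|^2\le\tfrac12a_k^2 .\qquad∎$$

Next we account for the disagreement that the current state will cause at future active instants. Define

$$\mathcal C_k=\sum_{j\ge k}p_j\|\Gamma_{j,k}s_k\|^2 .$$

**Lemma 3.** For all $k\ge0$,

$$\mathbb E_k\mathcal C_{k+1}\le\mathcal C_k-a_k^2+\frac{2a_kb_k+b_k^2}{100}.$$

Moreover, $\mathcal C_0\le\alpha^2\varsigma^2/(100m)$, and $\mathcal C_k\le\|e_k\|^2$ at active instants.

*Proof.* We have $\Gamma_{k,k}s_k=e_k$, $\Gamma_{j,k+1}W_k=\Gamma_{j,k}$ and $\Gamma_{j,k}\omega_k=0$. Put

$$A_k=\sum_{j>k}p_j\Gamma_{j,k}^{\rm T}\Gamma_{j,k},\qquad \tilde s_k^i=s_k^i-\omega_k^i\bar s_k=\omega_k^ie_k^i.$$

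Then $\|\tilde s_k\|\le m\|e_k\|$, and

$$\mathcal C_k=a_k^2+\langle\tilde s_k,A_k\tilde s_k\rangle,\qquad\mathcal C_{k+1}=\langle\tilde s_k+d_k,A_k(\tilde s_k+d_k)\rangle. \tag{6}$$

If $p_k=0$, then $d_k=0$ and $\mathcal C_{k+1}=\mathcal C_k$. Otherwise $\|A_k\|\le1/(100m^2)$ by (4). Expanding (6) and using Lemma 1 proves the first claim. The other two also follow from (4) and (6), because $p_0=0$ and $\|\tilde s_0\|^2=m\alpha^2\varsigma^2$. ∎

**Lemma 4.** The function $V_k=\Psi_k+4\mathcal C_k/\alpha\ge F^*$ satisfies $\mathbb E_kV_{k+1}\le V_k-\mathcal D_k$, where

$$\mathcal D_k=\nu_k\gamma_k+\frac{\alpha\nu_k^2}4\|\bar g(x_k)\|^2+\frac1\alpha\left(a_k^2+\frac{b_k^2}{10}\right).$$

*Proof.* Combine Lemmas 2 and 3. The terms multiplying $1/\alpha$ add up to

$$-3.75a_k^2+1.08a_kb_k-0.21b_k^2\le-a_k^2-0.1b_k^2-0.11(5a_k-b_k)^2 .\qquad∎$$

**Theorem 1.** For every $0<\alpha\le1/L$, Algorithm 1 satisfies

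$$\sum_{k\ge0}\nu_k^2\,\mathbb E\,\mathcal R(x_k)\le\frac{4\Delta}\alpha+\frac{\varsigma^2}m. \tag{7}$$

Under Schedule S or B, almost surely $\mathcal R(x_k)\to0$ along the active instants, and every accumulation point along these instants has the form $(x^\infty,\dots,x^\infty)$ with $x^\infty$ critical.

*Proof.* Since $\max_i\|x_k^i-\bar x_k\|\le\|e_k\|$, we have $\mathcal D_k\ge\alpha\nu_k^2\mathcal R(x_k)/4$. Also $\Psi_0\le M_0(x^{\rm in})=F(x^{\rm in})$, so Lemma 3 gives $V_0-F^*\le\Delta+\alpha\varsigma^2/(25m)$. Summing Lemma 4 proves (7).

Under either schedule, $\nu_k$ is a positive constant at active instants. Hence $\mathcal R(x_k)$ is almost surely summable over these instants. Along a convergent subsequence, all $x_k^i$ tend to one point $x^\infty$. Subdifferentials of finite convex functions are locally bounded and have closed graphs. Along a further subsequence, each $Lx_k^i-\nabla f_i(x_k^i)$ therefore converges to a subgradient of $\frac L2\|\cdot\|^2-f_i$ at $x^\infty$. The average of these limits is $Lx^\infty$, so $x^\infty$ is critical. ∎

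We now turn to $K$-means and related problems.

**Assumption 3.** Each $f_i^h$ is the minimum of finitely many convex quadratics $Q_l^{i,h}$ with Hessians at most $LI$. The oracle returns the gradient of a minimizing piece, chosen by a fixed rule.

A *labeling* $\ell$ selects one piece $\ell(i,h)$ for each $(i,h)$. Define

$$G_\ell=\sum_{i,h}\frac{Q^{i,h}_{\ell(i,h)}}{mq_i}\ge F,\qquad G_\ell^*=\min G_\ell .$$

Let $\mu\in(0,L]$ be a lower bound for the nonzero Hessian eigenvalues of all $G_\ell$. Let $\ell_k$ record the pieces from which the table at instant $k$ was computed, and put $E_k=V_k-G^*_{\ell_k}$.

**Lemma 5.** Under Assumption 3, every active instant satisfies $E_k\ge0$ and $\mathcal D_k\ge\nu_k\alpha\mu E_k/7$.

*Proof.* The function $\rho^{i,h}=M_k^{i,h}-Q^{i,h}_{\ell_k(i,h)}$ is a convex quadratic with minimum zero and Hessian at most $I/\alpha$. Also $\rho^{i,h}(x_k^i)\le\gamma_k^{i,h}$. Hence $\rho^{i,h}(\bar s_k)\le2\gamma_k^{i,h}+\|e_k^i\|^2/\alpha$. The weighted average $\rho=M_k-G_{\ell_k}$ is nonnegative, which proves $E_k\ge0$, and it satisfies

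$$\rho(\bar s_k)\le2\gamma_k+\|e_k\|^2/\alpha .$$

Since $\nabla M_k(\bar s_k)=0$,

$$G_{\ell_k}(\bar s_k)-G_{\ell_k}^*\le\frac{\|\nabla G_{\ell_k}(\bar s_k)\|^2}{2\mu}=\frac{\|\nabla\rho(\bar s_k)\|^2}{2\mu}\le\frac{\rho(\bar s_k)}{\alpha\mu}.$$

Using $\mathcal C_k\le\|e_k\|^2$ and $\alpha\mu\le1$, we get

$$E_k\le\Big(1+\frac1{\alpha\mu}\Big)\rho(\bar s_k)+\frac4\alpha\|e_k\|^2\le\frac7{\alpha\mu}\Big(\gamma_k+\frac{\|e_k\|^2}\alpha\Big).$$

Finally, $\mathcal D_k\ge\nu_k(\gamma_k+\|e_k\|^2/\alpha)$. ∎

**Theorem 2.** Let Assumption 3 hold and use Schedule S or B. Let $\nu$ be the value of $\nu_k$ at active instants, and let $t(k)$ count the active instants up to $k$. Almost surely, there are a point $x^\infty$ and a finite constant $C$, both random, such that

$$\max_i\|x_k^i-x^\infty\|^2\le C\left(1-\frac{\nu\alpha\mu}{14}\right)^{t(k)}\quad\text{for all }k. \tag{8}$$

Moreover, $x^\infty$ minimizes $G_\ell$ for a labeling $\ell$ whose pieces all attain the minima $f_i^h(x^\infty)$.

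*Proof.* We use two standard facts.

- Suppose that nonnegative adapted sequences satisfy $\mathbb E_tX_{t+1}\le X_t-Y_t+Z_t$, and that $\sum_tZ_t<\infty$ almost surely. Then almost surely $X_t$ converges and $\sum_tY_t<\infty$ [24].
- Almost surely, finitely many events of an adapted sequence occur if and only if their one-step conditional probabilities are summable [25, Sec. 12.15].

The table and $V_k$ do not change at inactive instants, so we index the active instants by $t$. By Lemma 4, $V_t$ converges and $\mathcal D_t\to0$ almost surely. Lemma 5 gives $E_t\to0$. Thus $G_{\ell_t}^*$ converges. It takes finitely many values, so it is eventually constant.

Let $\mathcal A_t$ be the event that $G^*_{\ell_{t+1}}\ne G^*_{\ell_t}$ has positive conditional probability. Every possible joint draw of the agents has probability at least some fixed $p_*>0$. By the second fact, only finitely many $\mathcal A_t$ occur.

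Put $c=\nu\alpha\mu/14$ and $C_1=\max_{\ell,\ell'}|G_\ell^*-G_{\ell'}^*|$. Lemmas 4 and 5 give

$$\mathbb E_tE_{t+1}\le(1-c)E_t-\tfrac12\mathcal D_t+C_11_{\mathcal A_t}.$$

Apply the first fact to $(1-c)^{-t}E_t$. It follows that $\sum_t(1-c)^{-t}\mathcal D_t<\infty$ almost surely. Hence both $\|e_t\|^2$ and $\|d_t\|^2\le m^2b_t^2/p_*$ are $O((1-c)^t)$. Summing the increments $\bar d_t$ shows that $\bar s_t$ has a limit $x^\infty$, and (8) holds at active instants. If $j$ is inactive and $k$ is the last active instant before it, then $e_j=\Gamma_{j,k}(\tilde s_k+d_k)$. This extends (8) to all instants.

Now take a labeling $\ell$ that occurs infinitely often. Along its occurrences,

$$0\le G_\ell(\bar s_t)-G_\ell^*\le E_t\to0,\qquad0\le Q^{i,h}_{\ell(i,h)}(x_t^i)-f_i^h(x_t^i)\le\gamma_t^{i,h}\to0 .$$

Continuity proves the last claim. ∎

**Remark 1.** For $K$-means, the limit is a fixed point of Lloyd's algorithm: each data point is assigned to a nearest center, and each center with a nonempty cluster is its weighted centroid. If no data point has two nearest centers, then $F=G_\ell$ near $x^\infty$, so $x^\infty$ is a local minimizer.

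## V. Worst-Case Examples

This section shows that RIT fails without its coins and that its complexity cannot be improved.

### A. Distributed K-Means Clustering

Let $W$ be any symmetric doubly stochastic matrix. A *linear method* is a recursion

$$x_k=(x^{\rm in},\dots,x^{\rm in})-\sum_{j=1}^kP_j(W)g_{k-j}, \tag{9}$$

where the $P_j$ are real polynomials and $g_k$ stacks the vectors $\nabla f_i(x_k^i)$. We impose three conditions on its behavior for the scalar problems $f_i(x)=\frac12(x-u^i)^2$ with $x^{\rm in}=0$.

- **(L1)** For every $u$, all agents converge geometrically to $\bar u$.
- **(L2)** For $u=\mathbf 1$, the iterates are positive for all $k\ge1$.
- **(L3)** For some $u$, two agents disagree at some iteration.

DIGing, EXTRA and exact diffusion have the form (9), also when a fixed number of communication steps is used per iteration. For them, (L1) says that the step-size is stable. It implies (L2), because the iterates in (L2) equal $1-(1-\alpha)^k$. Condition (L3) excludes only exactly centralized methods. It always holds for DIGing and EXTRA, and it holds for (3) whenever $W\ne J$.

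**Theorem 3.** Let a linear method satisfy (L1)–(L3). For some $q$, there is a nonempty open set of 2-means data sets in $\mathbb R^3$, with $q$ points per agent, and common initial centers, on which

$$\liminf_{k\to\infty}\max_i\|x_k^i-\bar x_k\|>0\qquad\text{and}\qquad\liminf_{k\to\infty}\|x_{k+1}-x_k\|>0 .$$

No tie between centers occurs along these trajectories.

Cycles on roots of unity were used in [26] to study the heavy-ball method. Here we must also reach the cycle from consensus and realize it by clustering data.

*Proof.* Suppose that $g_k^i=\xi_k^i-u_k^i$, where $\xi_k^i=x_k^i-x^{\rm in}$ and $u_k$ is any input sequence. Solving (9) recursively gives

$$\xi_k=\sum_{j=1}^kH_ju_{k-j}, \tag{10}$$

where the $H_j$ are polynomials in $W$. By (L1), they decay geometrically and sum to $J$. By (L3), there is a real unit eigenvector $v\perp\mathbf 1$ of $W$ with $H_jv=h_jv$, where the $h_j$ are not all zero.

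*Step 1: A rotating mode.* The function $h(z)=\sum_{j\ge1}h_jz^j$ is nonconstant and analytic near the closed unit disk, and $h(0)=h(1)=0$. By the open mapping theorem, its largest real value on the disk is positive and is attained at a boundary point $\zeta_0\ne1$.

There are an integer $r\ge2$ and a number $\zeta\ne1$ such that

$$\zeta^r=1,\qquad h(\zeta)\ne0,\qquad|\arg h(\zeta)|<\frac\pi{2r}. \tag{11}$$

If $\zeta_0$ is a root of unity, take $\zeta=\zeta_0$. Otherwise Dirichlet's approximation theorem gives $r$-th roots of unity within $2\pi/r^2$ of $\zeta_0$ for arbitrarily large $r$, and for these $\arg h(\zeta)=O(r^{-2})$.

Identify $\mathbb C$ with $\mathbb R^2$. The input $v_i\zeta^{-k}$ in (10) produces the output $v_iy_k$, where

$$y_k=\zeta^{-k}\sum_{j=1}^kh_j\zeta^j=\zeta^{-k}h(\zeta)+o(1).$$

Let $\varrho=\exp(\pi\sqrt{-1}/r)$, and consider the support function of the regular $2r$-gon,

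$$\psi(y)=\max_l\langle\varrho^l,y\rangle=\frac12\sum_{l=0}^{r-1}|\langle\varrho^{l+1}-\varrho^l,y\rangle| .$$

By (11), there is $T\ge1$ such that, for $k\ge T$, the points $y_k$ stay a fixed distance from the kinks of $\psi$ and $\nabla\psi(y_k)=\zeta^{-k}$. Translate $\psi$ by a small generic vector. These properties persist, and $y_0,\dots,y_{T-1}$ now avoid the kinks too. Put $\beta_k=\zeta^{-k}-\nabla\psi(y_k)$, which vanishes for $k\ge T$.

*Step 2: Reaching the cycle.* A third coordinate will serve as a clock that supplies the corrections $\beta_k$. Write $\sum_{j\le k}H_j\mathbf 1=S_k\mathbf 1$. By (L1) and (L2), there are constants with $0<S_-\le S_k\le S_+$ for all $k\ge1$. Set $\kappa_{-1}=0$ and $\kappa_k=(2S_+/S_-)^{\min\{k,T\}}$ for $k\ge0$. The common input $\kappa_k$ produces the common output

$$t_k=\sum_{l=0}^{k-1}S_{k-l}(\kappa_l-\kappa_{l-1})\in[S_-\kappa_{k-1},\,S_+\kappa_{k-1}].$$

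For $1\le l\le T$, let $\theta_l=\frac34S_-\kappa_{l-1}$. Then $t_k-\theta_l\ge S_-/4$ if $k\ge l$, and $t_k-\theta_l\le-S_-/4$ if $k<l$.

Let $\psi_i(y)=v_i^2\psi(y/v_i)$, or $\psi_i=0$ if $v_i=0$. For a large constant $\Lambda$, define on $\mathbb R^3$

$$\phi_i(y,t)=\psi_i(y)+v_i\langle\beta_0,y\rangle+\Lambda\kappa_0t+\sum_{l=1}^T\Big(v_i\langle\beta_l-\beta_{l-1},y\rangle+\Lambda(\kappa_l-\kappa_{l-1})(t-\Lambda\theta_l)\Big)_+ .$$

Put $X_k^i=(v_iy_k,\Lambda t_k)$ and $U_k^i=(v_i\zeta^{-k},\Lambda\kappa_k)$. For large $\Lambda$, the $l$-th bracket at $X_k^i$ is at least $1$ when $k\ge l$ and at most $-1$ when $k<l$. Telescoping gives

$$\nabla\phi_i(X_k^i)=U_k^i,\qquad X_k=\sum_{j=1}^kH_jU_{k-j}\qquad(k\ge0). \tag{12}$$

Up to an additive constant, we can write

$$\phi_i(X)=\langle a_{i0},X\rangle+\sum_{j\ge1}|\langle a_{ij},X\rangle-b_{ij}|$$

with finitely many nonzero normals $a_{ij}$, $j\ge1$. Every absolute value stays bounded away from zero along the bounded sequence $X_k^i$.

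*Step 3: Realization by data.* Choose a unit vector $\mathsf n\in\mathbb R^3$ orthogonal to none of these normals. After changing the signs of some pairs $(a_{ij},b_{ij})$, we may write

$$a_{ij}=\lambda_{ij}(\mathsf n+p_{ij}),\qquad\lambda_{ij}>0,\qquad p_{ij}\perp\mathsf n.$$

Define the linear map $\mathcal EX=(X,\,2\langle\mathsf n,X\rangle\mathsf n-X)\in\mathbb R^6$. It satisfies $\langle\mathcal EX,\mathcal EY\rangle=2\langle X,Y\rangle$.

Take the initial centers $x^{\rm in}=(-\mathsf n,\mathsf n)$ and a small $\eta>0$. Agent $i$ receives weighted data of total weight one:

- for each $j\ge1$, the point $p_{ij}+\eta(b_{ij}/\lambda_{ij})\mathsf n$, with weight $\eta\lambda_{ij}$;
- the two components of $x^{\rm in}+\eta o_i$, which share the remaining weight equally, where $o_i=\mathcal Ea_{i0}+\sum_{j\ge1}\lambda_{ij}\big(x^{\rm in}-(p_{ij},p_{ij})\big)$.

The loss of a point $p$ at $x=(c_1,c_2)$ is

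$$\tfrac12\|x-(p,p)\|^2-|D_p(x)|,\qquad D_p(x)=\tfrac12\big(\|c_2-p\|^2-\|c_1-p\|^2\big).$$

For the $j$-th point of the first kind, and for $x=x^{\rm in}+\eta\xi$ with $\xi$ bounded,

$$D_p(x)=\frac\eta{\lambda_{ij}}\big(\langle\mathcal Ea_{ij},\xi\rangle-2b_{ij}\big)+O(\eta^2),\qquad\nabla D_p(x)=\frac{\mathcal Ea_{ij}}{\lambda_{ij}}+O(\eta).$$

The two points of the second kind contribute $\eta(\xi-o_i)+O(\eta^2)$ to the gradient.

By the margins in Step 2, there is $\delta>0$, independent of $k$ and of small $\eta$, with the following property. Whenever $\|\xi-\mathcal EX_k^i\|\le\delta$, each $D_p(x)$ has the sign of the corresponding $\langle a_{ij},X_k^i\rangle-b_{ij}$. Adding the contributions then gives

$$\nabla f_i(x^{\rm in}+\eta\xi)=\eta\big(\xi-\mathcal EU_k^i+O(\eta)\big), \tag{13}$$

uniformly in $k$. This remains true if every data point, weight and initial center is perturbed by at most $\eta^2$. We may therefore make the weights rational with a common denominator $q$, replace them by repeated points, and perturb all points and initial centers freely. This gives an open set of ordinary 2-means instances.

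Write the iterates as $x_k^i=x^{\rm in}+\eta\xi_k^i$. Since $\sum_j\|H_j\|<\infty$, induction using (10), (12) and (13) shows that $\|\xi_k^i-\mathcal EX_k^i\|=O(\eta)\le\delta$ for all $k$. Consequently

$$\sum_iv_i\xi_k^i=\mathcal E(y_k,0)+O(\eta).$$

Now $v\perp\mathbf 1$, $|y_k|\to|h(\zeta)|>0$ and $|y_{k+1}-y_k|\to|h(\zeta)||\zeta-1|>0$. Both claims follow for small $\eta$. ∎

**Remark 2.** If no agent is ever idle, Schedule B becomes (3) with $W^\tau$ in place of $W$. By Theorem 3, no fixed $\tau$ makes this method converge on all instances unless $W=J$. With the coins, Theorem 2 gives convergence on every instance.

### B. A Lower Complexity Bound

We count time in *slots*. In one slot, each agent may obtain the value and gradient of one instantaneous function at any point, and may then send arbitrary messages over the current links. The agents may know the network, share random bits and compute without restriction. At the end, each agent outputs a point.

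For an integer $D\ge1$, call the network *$D$-slow* if there are agents $a\ne b$ such that, in each block of slots $[lD,(l+1)D)$, no chain of messages leads from $a$ to $b$. Every network counts as $0$-slow. A fixed graph of diameter $D+1$ is $D$-slow.

**Theorem 4.** There is an absolute constant $c>0$ with the following property. Fix a $D$-slow network, the numbers $q_i$, and parameters with $L\Delta\ge10^4\varepsilon^2$. Let the dimension be sufficiently large. Suppose that a randomized algorithm returns an $\varepsilon$-stationary vector with probability at least $\frac12$ on every instance satisfying Assumption 2, $F(x^{\rm in})-F^*\le\Delta$ and $\varsigma=0$. Then in the worst case it needs at least

$$c\,(q_{\max}+D)\frac{L\Delta}{\varepsilon^2}\ \text{ slots}\qquad\text{and}\qquad c\,N\frac{L\Delta}{\varepsilon^2}\ \text{ evaluations}.$$

The proof uses a randomly rotated chain [27], [28], split between distant agents as in [29]. Its special feature is that (2) allows an entire link of the chain to be hidden in one instantaneous function.

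*Proof.* Take $x^{\rm in}=0$ and $T=\lfloor L\Delta/(512\varepsilon^2)\rfloor-1\ge16$. By the rescaling $f\mapsto L\lambda^2f(\cdot/\lambda)$ with $\lambda=16\varepsilon/L$, it suffices to treat $L=1$, $\varepsilon=1/16$ and $\Delta=2(T+1)$.

*Step 1: The functions.* Let $v_0,\dots,v_T$ be a uniformly random orthonormal family, and let $R=8NT$. For $1\le t\le T$, the link

$$\chi_t(x)=\big(\langle v_{t-1}+v_t,x\rangle-\tfrac12\big)_+$$

is given to an owner $o_t$, which is a pair $(i,h)$ chosen below. Define

$$\phi_i^h(x)=\max\Big\{\sum_{t:\,o_t=(i,h)}\chi_t(x),\ 2T(\|x\|-R)\Big\},\qquad f_i^h(x)=\tfrac12\|x\|^2-\langle v_0,x\rangle-mq_i\phi_i^h(x). \tag{14}$$

The oracle uses the least-norm subgradient of $\phi_i^h$. Each $\phi_i^h$ is convex, is $2T$-Lipschitz and vanishes near zero. Hence (2) holds and $\varsigma=0$.

For $\|x\|\ge R$ we have $F(x)\ge\|x\|(\frac12\|x\|-1-2NT)\ge0$. For $\|x\|\le R$,

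$$F(x)\ge\sum_{t=0}^T\Big(\tfrac12\langle v_t,x\rangle^2-2|\langle v_t,x\rangle|\Big)\ge-2(T+1).$$

Since $F(0)=0$, the instance is admissible.

Suppose that $(x^1,\dots,x^m)$ is $\varepsilon$-stationary. Then $\|\bar x\|\le\varepsilon+1+2NT$, so all $\|x^i\|<R$. Thus

$$\bar x=\bar g(x)+v_0+\sum_{t=1}^T\theta_t(v_{t-1}+v_t),$$

where $\theta_t\in[0,1]$, and $\theta_t=1$ if $\chi_t$ is positive at its owner's point. Put $\theta_0=1$. If $\theta_{t-1}=1$, then $\langle v_{t-1}+v_t,x^i\rangle\ge1-4\varepsilon>\frac12$ for every $i$, so $\theta_t=1$. By induction,

$$\|x^1\|<R\qquad\text{and}\qquad\langle v_T,x^1\rangle\ge1-2\varepsilon>\tfrac14. \tag{15}$$

*Step 2: Hiding the later links.* Fix the algorithm's random bits. We compare its run with a *censored* run, in which certain links are deleted from (14) before a query is answered.

Deletion does not change the answer if $\|x\|\ge4R$, because the second branch of the maximum then dominates near $x$. Nor does it change the answer if $|\langle v_t,x\rangle|<\frac14$ for every $v_t$ occurring in a deleted link of the queried function.

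In both constructions below, the information determining a censored query involves only an initial segment $v_0,\dots,v_r$, while the deleted links of the queried function involve only later vectors. Given this information, each later vector is uniform on a unit sphere in dimension at least $n-T$. For $\|x\|\le4R$, Chebyshev's inequality gives

$$\Pr\big(|\langle v_t,x\rangle|\ge\tfrac14\big)\le\frac{256R^2}{n-T}.$$

The same bound applies to $v_T$ and the output, provided that $v_T$ was never used in an answer. The budgets below do not depend on $n$. For large $n$, a union bound therefore shows that, outside an event of probability $\frac1{10}$, the two runs coincide and (15) fails unless $v_T$ was used in a censored answer.

*Step 3: Evaluations.* Draw the owners independently and uniformly from a set of $N'$ instantaneous functions, and list the queries to this set in order. Maintain a level $r$, initially zero, and increase it whenever $o_{r+1}$ is queried. Answer each query after deleting the links above the updated level. The deleted links of the queried function have index at least $r+2$, where $r$ is the level before the query, so Step 2 applies.

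When level $r$ is reached, $o_{r+1}$ is still uniform. With conditional probability at least $\frac12$, finding it takes at least $N'/2$ further queries. By Hoeffding's inequality, the probability of reaching level $T$ within $N'T/8$ queries is at most

$$\Pr\big(\mathrm{Bin}(T,\tfrac12)\le T/4\big)\le e^{-T/8}<0.14 .$$

The success probability with this budget is therefore below $\frac12$. Taking all $N$ functions gives the bound on evaluations. Taking those of an agent with $q_i=q_{\max}$ shows that more than $q_{\max}T/8$ slots are needed.

*Step 4: Communication.* Let $D\ge1$. Give the odd links to one function of agent $a$ and the even links to one function of agent $b$. In block $l=0,1,\dots$, delete the links above $2l+2$ at $b$ and above $2l+3$ at $a$.

All answers before block $l$ involve only $v_0,\dots,v_{2l+1}$. During the block, $b$ hears nothing from $a$, so its queries depend only on $v_0,\dots,v_{2l+2}$. Its deleted links have index at least $2l+4$. The queries of $a$ depend only on $v_0,\dots,v_{2l+3}$, and its deleted links have index at least $2l+5$. Step 2 applies again.

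A run of at most $DT/4$ slots meets at most $T/4+1$ blocks. It therefore uses only vectors of index at most $T/2+3<T$, and it succeeds with probability at most $\frac1{10}$.

In each case, averaging gives a fixed instance on which the algorithm fails with probability above $\frac12$. Taking the larger of the two slot bounds completes the proof. ∎

**Corollary 1.** Let $\sigma\in[\frac12,1)$, $m\ge(1-\sigma)^{-2}$ and $L\Delta\ge10^4\varepsilon^2$. Consider all doubly stochastic sequences with $\|W_k-J\|\le\sigma$, and all instances, in all dimensions, satisfying Assumption 2, $F(x^{\rm in})-F^*\le\Delta$ and $\varsigma^2\le mL\Delta$. The optimal worst-case number of slots for finding an $\varepsilon$-stationary vector with probability $\frac34$ is

$$\Theta\left(\Big(q_{\max}+\frac{\log m}{1-\sigma}\Big)\frac{L\Delta}{\varepsilon^2}\right),$$

and the optimal number of evaluations is $\Theta(NL\Delta/\varepsilon^2)$. RIT with Schedule B and $\alpha=1/L$ attains both bounds.

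*Proof.* By (7), $\sum_{t\ge1}\mathbb E\mathcal R(x_{t\tau})\le20L\Delta$. Output the estimates at a common uniformly random one of the first $\lceil80L\Delta/\varepsilon^2\rceil$ active instants, and apply Markov's inequality. Each cycle needs at most $N$ evaluations and $q_{\max}+\tau$ slots. Communication may pause during the evaluations, because every subsequence of the matrices belongs to the same class.

For the lower bound, put $n_0=1$ and $n_{t+1}=\lceil n_t/\sigma^2\rceil$, and let $D$ be the largest index with $n_D<m$. Since $n_t\le\sigma^{-2t}/(1-\sigma^2)$,

$$D+1\ge\frac{\log(m(1-\sigma^2))}{2\log(1/\sigma)}\ge\frac{\log m}{8(1-\sigma)}.$$

If $D=0$, Theorem 4 suffices on any network. Otherwise let $\Pi_t$ average separately over $\{1,\dots,n_t\}$ and over its complement. Set $W_k=\Pi_{t+1}\Pi_t$ with $t=k\bmod D$. The matrix $\Pi_t-J$ is the orthogonal projection onto the centered indicator of $\{1,\dots,n_t\}$. Hence

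$$\|W_k-J\|=\sqrt{\frac{n_t(m-n_{t+1})}{n_{t+1}(m-n_t)}}\le\sigma .$$

Within a block, messages originating at agent 1 stay in $\{1,\dots,n_D\}$ and cannot reach agent $m$. The network is $D$-slow, and Theorem 4 applies. ∎

**Remark 3.** With Lipschitz gradients and $q_i=q$, it is enough to use $O(q+\sqrt q\,L\Delta/\varepsilon^2)$ evaluations per agent and $O(L\Delta/((1-\sigma)\varepsilon^2))$ communication steps [12]. Dropping the lower curvature bound thus preserves the dependence on $\varepsilon$. Its price is the loss of variance reduction and a factor $\log m$ in communication. Related lower bounds for convex problems over time-varying networks appear in [30], [31].

## VI. Conclusion

A quadratic upper bound is enough for exact distributed optimization at the rate of gradient descent, but the standard linear methods cannot exploit it and fail already on 2-means clustering. Independent idling restores convergence over time-varying directed networks, gives linear convergence on $K$-means, and attains the optimal worst-case complexity.

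Two questions remain open. Optimality was proved only for Schedule B, and the activation probability in Schedule S may be conservative. Also, Theorem 3 covers S-DIGing only when each agent uses its full local gradient. Whether the sampling noise of SAGA can by itself play the role of the coins is not decided here.
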